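# The optimal R-order of minimization with exact line searches, and a corrected BFGS method which nearly attains it with unit steps

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Vlček and Lukšan correct the difference vectors of the BFGS update so that they become conjugate, as a substitute for exact line searches. We determine what exact line searches give for non-quadratic functions, and how much of it such corrections recover. Let $\rho_n>1$ be the root of $t^n=t^{n-1}+1$, and let the objective function of $N\ge2$ variables be uniformly convex with a bounded, Lipschitz continuous Hessian. We prove that the BFGS method with exact line searches has R-order at least $\rho_N$, without any assumption of linear independence of the steps. This order is optimal among all deterministic methods which obtain one function value and one gradient per step, either at a chosen point or at the end of an exact line search from the current point. We also give a BFGS method with $N$ stored pairs, conjugacy corrections and a Wolfe line search. It converges globally, eventually uses one gradient per iteration, and has R-order at least $\rho_{N+1}$. Even for infinitely differentiable functions, the best order that can be guaranteed is $1+(1+o(1))\ln N/N$.

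**Keywords:**
Unconstrained minimization, variable metric methods, the BFGS update, conjugate directions, R-order of convergence, lower bounds

## 1 Introduction

In this paper we study the speed of convergence of methods for the problem

$$\min f(x):\ x\in\mathcal R^N,\qquad N\ge2,$$

which use values and gradients of $f$. The iterations are $x_{k+1}=x_k+s_k$, $s_k=t_kd_k$, and we denote $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $y_k=g_{k+1}-g_k$, $b_k=s_k^Ty_k$. We often omit the index $k$ and write $+$ for $k+1$.

A variable metric (VM) method takes $d=-Hg$, where $H=B^{-1}$ is symmetric positive definite. The line search is exact if $t$ minimizes $f(x+td)$. In practice one only requires the Wolfe conditions

$$f_+-f\le\varepsilon_1t\,g^Td,\qquad g_+^Td\ge\varepsilon_2\,g^Td,\tag{1.1}$$

with $0<\varepsilon_1<1/2$, $\varepsilon_1<\varepsilon_2<1$. The BFGS update with a pair $(s,y)$, $b=s^Ty>0$, is

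$$H_+=VHV^T+\frac{ss^T}{b},\quad V=I-\frac{sy^T}{b},\qquad B_+=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{b}.\tag{1.2}$$

For a quadratic function, exact line searches make the steps conjugate, so that earlier quasi-Newton (QN) conditions $Hy_i=s_i$ survive later updates. Vlček and Lukšan [18], [19] obtain this effect without exact line searches, by correcting the vectors $s,y$ before the update. They prove an optimality property of the corrections for quadratic functions and observe a gain for general functions in experiments. This raises two questions. What rate does conjugacy give when $f$ is not quadratic, and can corrections deliver that rate?

We measure the rate by the R-order $\liminf_k|\ln|x_k-x^*||^{1/k}$, where $x^*$ is the minimizer and $x_k\to x^*$. It is infinite if the method terminates, and we set it to one if the method does not converge. For $n\ge2$, let $\rho_n>1$ and $\sigma_n>1$ be defined by

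$$\rho_n^{-1}+\rho_n^{-n}=1,\qquad \sigma_n^{-1}+2\sum_{i\ge1}\sigma_n^{-in}=1.\tag{1.3}$$

Substituting $\exp(\alpha\ln n/n)$ with $\alpha<1$ and with $\alpha>1$ shows that both numbers are $1+(1+o(1))\ln n/n$.

For VM methods with exact line searches, Burmeister [3] proved $N$-step quadratic convergence, hence R-order at least $2^{1/N}$. Ritter [15] and Powell [14] refined this result. Schuller [17] obtained the order $\rho_N$ under the hypothesis that every $N$ consecutive normalized steps are uniformly linearly independent, which cannot be checked in advance. Estimates involving only a few consecutive errors can fail: the Q-order of the BFGS method can be one [11], and a three-step bound was recently disproved [20].

Without line searches, the sequential secant method for equations has order $\rho_{N+1}$ under a similar independence hypothesis [13]. Jankowska [9] studied its optimality among iterations using the same information. Without that hypothesis, Broyden's method converges $2N$-step quadratically [7], and the finite-difference schemes in [1] reach order $1+(1+o(1))\ln N/N$ per evaluation. A limit on the order of methods with unrestricted memory was proved for one variable by Brent, Winograd and Wolfe [2].

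Under Assumption 2.1 below (uniform convexity, a bounded Hessian and its Lipschitz continuity at $x^*$), we prove the following.

- The standard BFGS method with exact line searches has R-order at least $\rho_N$, with no independence hypothesis (Theorem 3.1).
- A corrected BFGS method with line search (1.1) eventually takes unit steps and has R-order at least $\rho_{N+1}$ (Theorem 5.1).
- No deterministic first-order method, in the sense of Section 6, guarantees an order above $\rho_N$, or above $\sigma_N$ for $f\in C^\infty$ (Theorem 6.1).

Thus BFGS with exact line searches has the optimal order, and replacing the line searches by corrections costs at most as much as one additional variable. To our knowledge, these statements are new for general $N$. The corrected method stores $N$ pairs, so unlike [19] it is not a limited-memory method.

In Section 2 we derive the corrections and two lemmas used in both convergence proofs. Section 3 treats exact line searches. The corrected algorithm is stated in Section 4 and analysed in Section 5. The lower bounds are proved in Section 6. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $|v|_M=(v^TMv)^{1/2}$.

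## 2 Derivation of the method

**Assumption 2.1.** *The function $f$ is twice continuously differentiable, with $0\prec\underline G I\preceq\nabla^2f(x)\preceq\overline G I$ for all $x$. Its minimizer $x^*$ and the matrix $G=\nabla^2f(x^*)$ satisfy $\|\nabla^2f(x)-G\|\le L|x-x^*|$ for all $x$.*

The letters $c,C$ denote positive constants independent of $k$, which may change from line to line. In the convergence proofs they may depend on $N$, $f$, the starting data and the parameters of the method, and we suppose that $g_k\ne0$ for all $k$.

Put $e_k=(f_k-f(x^*))^{1/2}$ and $u_k=s_k/|s_k|$. The ratios of any two of $e_k$, $|x_k-x^*|$, $|g_k|$ are bounded. For a descent method the sequence $e_k$ is nonincreasing, and therefore

$$|s_k|\le Ce_k,\qquad |y_k-Gs_k|\le Ce_k|s_k|.\tag{2.1}$$

If the pair $(s_k,y_k)$ is scaled so that its first vector has length $1/e_k$, its error $y-Gs$ is bounded. After this scaling, longer vectors carry more accurate information. We therefore look for a matrix $B$ such that $(B-G)s$ is bounded for all the scaled vectors, however long or nearly dependent they are.

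### 2.1 Corrections in the order of accuracy

Fix $\Delta\ge2$. We call a pair $(s,y)$ *admissible* if

$$s^Ty>0,\qquad |s|^2+|y|^2\le(\Delta+|s|)\,s^Ty.$$

**Lemma 2.1.** *For every $\omega>0$ there is a number $K(\omega)$ with the following property. Let $|y-Gs|\le\omega$. If $(s,y)$ is admissible, then $|s|^2+|y|^2\le K(\omega)s^Ty$. Otherwise $|s|\le K(\omega)$.*

**Proof.** If $|s|\ge2\omega/\underline G$, then $s^Ty\ge\underline G|s|^2/2$ and $|y|\le2\overline G|s|$. Hence $|s|^2+|y|^2\le K_0s^Ty$ with $K_0=2(1+4\overline G^2)/\underline G$, and such a pair can be inadmissible only if $|s|<K_0$. Both assertions follow with $K(\omega)=\Delta+K_0+2\omega/\underline G$. □

The corrections in step (iii) below are those of [19, (2.18)]. There, the newest pair is corrected by older ones. Here the less accurate pairs are corrected by the more accurate ones.

**Procedure 2.1** *(Correction)*

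*Given:* $N\times N$ matrices $S,Y$. Form the list of the $N$ pairs of their corresponding columns. Set $H=I$, $i=1$.

(i) Delete all inadmissible pairs from the list. If the list is empty, return $H$.

(ii) Remove a pair with the greatest $|s|$ from the list and denote it by $(\tilde s_i,\tilde y_i)$. Set $\tilde b_i=\tilde s_i^T\tilde y_i$ and $\tilde V_i=I-\tilde s_i\tilde y_i^T/\tilde b_i$.

(iii) Replace each remaining pair $(s,y)$ by $(\tilde V_is,\tilde V_i^Ty)$.

(iv) Update $H$ by (1.2) with the pair $(\tilde s_i,\tilde y_i)$. Set $i:=i+1$ and go to (i).

**Theorem 2.1.** *Procedure 2.1 returns a symmetric positive definite matrix $H=B^{-1}$, and*

*(a) $\tilde s_i^T\tilde y_j=0$ for $i\ne j$, and $H\tilde y_i=\tilde s_i$ for all $i$;*

*(b) if $\|Y-GS\|\le\omega$, then $\|H\|$, $\|B\|$ and $\|(B-G)S\|$ are bounded by a constant depending only on $\omega,N,\Delta,\underline G,\overline G$.*

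**Proof.** (i) Positive definiteness follows from $\tilde b_i>0$. Since $\tilde y_i^T\tilde V_i=0$ and $\tilde V_i\tilde s_i=0$, induction shows that after pass $i$ every pair in the list satisfies $\tilde y_j^Ts=\tilde s_j^Ty=0$, $j\le i$. This gives the conjugacy in (a).

As in [19, Theorem 2.2], we then have $\tilde V_i^T\tilde y_j=\tilde y_j$ and $\tilde V_i\tilde s_j=\tilde s_j$ for $j<i$. Thus each update preserves the earlier QN conditions, and (a) holds.

(ii) Suppose that all pairs satisfy $|y-Gs|\le\omega_i$ at the beginning of pass $i$, where $\omega_1=\omega$. Put $K_i=K(\omega_i)$ and $h=\tilde y_i-G\tilde s_i$. Lemma 2.1 gives

$$|\tilde s_i|^2+|\tilde y_i|^2\le K_i\tilde b_i,\qquad |\tilde s_i||\tilde y_i|\le K_i\tilde b_i/2,\qquad\|\tilde V_i\|\le1+K_i.$$

For a remaining pair we have

$$\tilde V_i^Ty-G\tilde V_is=\tilde V_i^T(y-Gs)+\frac{(\tilde y_ih^T-h\tilde y_i^T)s}{\tilde b_i}.$$

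Because $|s|\le|\tilde s_i|$, the norm of this vector is at most $\omega_{i+1}=(1+2K_i)\omega_i$. There are at most $N$ updates, so all $\omega_i$ and $K_i$ are bounded. By (1.2), update $i$ satisfies $\|H_+\|\le(1+K_i)^2\|H\|+K_i$ and $\|B_+\|\le\|B\|+K_i$. Hence $H$ and $B$ are bounded.

(iii) By (a), the vectors $(B-G)\tilde s_i=\tilde y_i-G\tilde s_i$ are bounded. Each correction subtracts from $s$ a multiple of $\tilde s_i$, with a coefficient of modulus $|\tilde y_i^Ts|/\tilde b_i\le K_i/2$. Every column of $S$ finally becomes some $\tilde s_j$, or is deleted, in which case its length at that time is bounded by Lemma 2.1. So every column of $S$ is a combination of the $\tilde s_i$ with bounded coefficients, plus a bounded vector. This proves (b). □

### 2.2 Determinants and the R-order

Instead of assuming independence of the steps, we will compare lower and upper bounds for a determinant. This kind of argument is familiar from recursive least squares, see [10]. The upper bound that we need involves only the last $N$ errors.

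**Lemma 2.2.** *Let $e_0\ge e_1\ge\dots>0$, and let $v_j\in\mathcal R^N$ satisfy $|v_j|\le C/e_j$. Then*

$$\det\Big(I+\sum_{j=0}^kv_jv_j^T\Big)\le\frac{C^k}{(e_ke_{k-1}\cdots e_{k-N+1})^2},\qquad k\ge N.$$

**Proof.** By the Cauchy–Binet formula, the determinant is the sum of the squares of the minors of order $N$ of $[I,v_0,\dots,v_k]$. There are at most $2^{N+k+1}$ such minors. The columns of $I$ have length at most $C/e_0$. By Hadamard's inequality and the monotonicity of $e_j$, each minor has modulus at most $C^N/(e_k\cdots e_{k-N+1})$. □

**Lemma 2.3.** *Let $0<e_k\le Cq^k$ with $q<1$. Suppose that for some $n\ge2$, $C_1\ge1$ and all large $k$*

$$e_k\le C_1^k\,k!\prod_{j=0}^{k-n}e_j.\tag{2.2}$$

*Then $e_k\le\exp(-c\rho_n^k)$ for all large $k$.*

**Proof.** Put $a_j=-\ln(2C_1(j+1)e_j)$ and $A_k=a_0+\dots+a_k$. Then $a_j\to\infty$, so $A_k>0$ for large $k$. Taking logarithms in (2.2), we obtain

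$$a_k\ge A_{k-n}+k\ln2-O(\ln k)\ge A_{k-n}$$

for large $k$. Thus $A_k\ge A_{k-1}+A_{k-n}$. Starting from $n$ consecutive positive values, induction and (1.3) give $A_k\ge c\rho_n^k$. Finally, $e_k\le\exp(-a_k)\le\exp(-A_{k-n})$. □

## 3 Results for exact line searches

With exact line searches no corrections are needed. We show that the standard BFGS matrices have the property of Theorem 2.1(b) with $S=M_k^{1/2}$, where $M_k$ is an auxiliary matrix used only in the proof. Since the steps are not exactly conjugate, an update can damage earlier QN conditions. The point is that this damage can be absorbed by a rank-one modification of $M_k$, whose effect on the determinant is known.

**Theorem 3.1.** *Let $f$ satisfy Assumption 2.1. For any $x_0$ and any symmetric positive definite $H_0$, the BFGS method with exact line searches either terminates at $x^*$ or satisfies*

$$e_k\le C^k\prod_{j=0}^{k-N}e_j,\qquad k\ge N.\tag{3.1}$$

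*Consequently $|x_k-x^*|\le\exp(-c\rho_N^k)$ for all large $k$.*

**Proof.** (i) We use two results of Byrd and Nocedal [4, Theorems 3.1 and 3.2]. If the BFGS method is applied to a uniformly convex function with bounded Hessian and $f-f_+\ge c(g^Td)^2/|d|^2$ in every iteration, then $e_k\le Cq^k$ with $q<1$. If $b_k>0$ and $\sum_k|y_k-Gs_k|/|s_k|<\infty$, then $B_k$ and $H_k$ are bounded. An exact line search gives the required decrease with $c=1/(2\overline G)$, and the sum is then finite by (2.1).

Since $s^Tg_+=0$, we have $b=-s^Tg\ge c|s||g|$. Together with $b\le\overline G|s|^2$, this gives

$$|u^Tg|\ge c|g|,\qquad |s|\ge ce,\qquad b\ge ce^2.\tag{3.2}$$

Put $p=y-Bs=y+tg$. From $s^Tg_+=0$ and $B_+-B=(yy^T-tgg^T)/b$ we obtain

$$g_+=(1-t)g+p,\qquad 1-t=\frac{s^Tp}{b},\qquad B_+-B=\frac{yg_+^T-pg^T}{b}.\tag{3.3}$$

(ii) For a constant $\gamma\in(0,1/2]$, define positive definite matrices $M_k$ by $M_0=\gamma I$ and

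$$\theta=|u|_{M^{-1}},\qquad \hat M=\Big(M^{-1}+\theta^2\frac{gg^T}{|g|^2}\Big)^{-1},\qquad M_+=\gamma\Big(\hat M+\frac{uu^T}{e^2}\Big).\tag{3.4}$$

Set $e_{-1}=e_0$. We claim that, if $\gamma$ is small enough, then for all $k$

$$\|(B_k-G)M_k^{1/2}\|\le1,\qquad M_k\preceq e_k^{-2}I,\qquad |g_k|_{M_k}\le e_{k-1}.\tag{3.5}$$

This holds for $k=0$ when $\gamma$ is small. Suppose that it holds for some $k$. The constants in the rest of (ii) do not depend on $\gamma$.

The second relation in (3.5) gives $\theta\ge e$, and the first gives $|(B-G)s|\le\theta|s|$. Writing $p=(G-B)s+(y-Gs)$ and using (2.1), (3.2) and (3.3), we get

$$|p|\le C\theta e,\qquad|1-t|\le C\theta.$$

Since $B-G$ is symmetric, we also have $\|M^{1/2}(B-G)\|\le1$. As $\hat M\preceq M$, it follows that

$$|p|_{\hat M}\le|s|+e^{-1}|y-Gs|\le Ce.$$

The inequality $\hat M^{-1}\succeq\theta^2gg^T/|g|^2$ implies $|g|_{\hat M}\le|g|/\theta$. Hence (3.3) yields

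$$|g_+|_{\hat M}\le|1-t|\,|g|_{\hat M}+|p|_{\hat M}\le Ce,$$

$$\|(B_+-B)\hat M^{1/2}\|\le\frac{|y|\,|g_+|_{\hat M}+|p|\,|g|_{\hat M}}{b}\le C.$$

Therefore $\|(B_+-G)\hat M^{1/2}\|\le C$. Moreover, $B_+s=y$ and (2.1) give $|(B_+-G)u|\le Ce$. Using $u^Tg_+=0$, we conclude that

$$\|(B_+-G)M_+^{1/2}\|^2\le\gamma C,\qquad M_+\preceq2\gamma e^{-2}I,\qquad|g_+|_{M_+}^2\le\gamma Ce^2.$$

Since $e_+\le e$, these inequalities give (3.5) for $k+1$, provided that $\gamma C\le1$. We fix such a $\gamma$.

(iii) By (3.2) and the Schwarz inequality, $c|g|\le|u^Tg|\le\theta|g|_M$. Thus

$$\frac{\det M}{\det\hat M}=1+\frac{\theta^2|g|_M^2}{|g|^2}\le C\,\frac{\theta^2|g|_M^2}{e^2}.$$

On the other hand,

$$\frac{\det M_+}{\det\hat M}=\gamma^N\Big(1+\frac{u^T\hat M^{-1}u}{e^2}\Big)\ge\gamma^N\frac{\theta^2}{e^2}.$$

The factor $\theta^2/e^2$ cancels, and the last relation in (3.5) gives

$$\det M_{k+1}\ge c\,e_{k-1}^{-2}\det M_k,\qquad\text{hence}\qquad\det M_{k+1}\ge c^k\prod_{j=0}^{k-1}e_j^{-2},\quad k\ge1.$$

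By (3.4), $M_{k+1}\preceq I+\sum_{j=0}^ku_ju_j^T/e_j^2$. Lemma 2.2 now yields

$$e_ke_{k-1}\cdots e_{k-N+1}\le C^k\prod_{j=0}^{k-1}e_j,$$

which is (3.1). It remains to use Lemma 2.3 with $n=N$. □

By Dixon's theorem [6], all updates in the restricted Broyden class generate the same points when the line searches are exact. Theorem 3.1 therefore holds for all of them, including the DFP update.

## 4 Implementation

For unit steps, the orthogonality $s^Tg_+=0$ used above is not available. We now store the scaled pairs explicitly and restore conjugacy by Procedure 2.1. An orthogonal transformation keeps the number of stored pairs equal to $N$. For earlier uses of multiple and weighted secant equations, see [16] and [8].

**Algorithm 4.1**

*Data:* Line search parameters $\varepsilon_1,\varepsilon_2$ as in (1.1), and any $\Delta\ge2$.

*Step 0: Initiation.* Choose $x_0$. Set $S_0=Y_0=I$ and $k=0$.

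*Step 1: Direction vector.* If $g_k=0$, stop. Otherwise compute $H_k$ from $S_k,Y_k$ by Procedure 2.1 and set $d_k=-H_kg_k$.

*Step 2: Line search.* Take $t_k=1$ if this value satisfies (1.1). Otherwise find any $t_k>0$ satisfying (1.1). Compute $x_{k+1},s_k,y_k$.

*Step 3: Scaling.* Set

$$w_k=\frac1{(k+1)|g_k|},\qquad\hat s_k=\frac{w_ks_k}{|s_k|},\qquad\hat y_k=\frac{w_ky_k}{|s_k|}.$$

*Step 4: Matrix updating.* Choose an orthogonal matrix $Q_k$ of order $N+1$ whose last column is a null vector of $[S_k,\hat s_k]$. Let $S_{k+1}$ and $Y_{k+1}$ consist of the first $N$ columns of $[S_k,\hat s_k]Q_k$ and $[Y_k,\hat y_k]Q_k$, respectively. Set $k:=k+1$ and go to Step 1.

The algorithm does not use the constants in Assumption 2.1. It stores $O(N^2)$ numbers and, in this form, needs $O(N^3)$ operations per iteration. Step 4 gives

$$S_kS_k^T=I+\sum_{j<k}w_j^2u_ju_j^T,\qquad\|Y_k-GS_k\|_F^2\le\|I-G\|_F^2+\sum_{j<k}|\hat y_j-G\hat s_j|^2.\tag{4.1}$$

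In particular, every $S_k$ is nonsingular.

## 5 Global convergence and the order with unit steps

**Theorem 5.1.** *Let $f$ satisfy Assumption 2.1. For any $x_0$, Algorithm 4.1 either terminates at $x^*$ or satisfies*

$$t_k=1,\qquad|x_k-x^*|\le\exp(-c\rho_{N+1}^k)$$

*for all large $k$. In particular, its R-order per gradient evaluation is at least $\rho_{N+1}$.*

**Proof.** (i) All $H_k$ are positive definite, so the algorithm is a descent method and (2.1) holds. Thus $|\hat y_j-G\hat s_j|\le C/(j+1)$, and $Y_k-GS_k$ is bounded by (4.1). Theorem 2.1 gives

$$\|H_k\|\le C,\qquad\|B_k\|\le C,\qquad\|(B_k-G)S_k\|\le C.\tag{5.1}$$

From (1.1) and (5.1) we have

$$f-f_+\ge\frac{\varepsilon_1(1-\varepsilon_2)(g^Td)^2}{\overline G|d|^2}\ge ce^2.$$

Hence $e_k\le Cq^k$ with $q<1$, and $w_k\to\infty$.

(ii) In this section put $M_k=S_kS_k^T$ and $\theta_k=|S_k^{-1}u_k|$. Since $w_j\le C/((j+1)e_k)$ for $j<k$, relation (4.1) gives $\|S_k\|\le C/e_k$. Together with (5.1), this yields

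$$e_k\le C\theta_k,\qquad|(B_k-G)u_k|\le C\theta_k.\tag{5.2}$$

The positive definite matrices $M_k^{-1}$ form a nonincreasing sequence, so they converge. Since $M_{k+1}\succeq w_k^2u_ku_k^T$, we obtain

$$\theta_k^2=u_k^TM_k^{-1}u_k\le w_k^{-2}+\|M_k^{-1}-M_{k+1}^{-1}\|\to0.$$

(iii) We now use the argument of Dennis and Moré [5]. From $g=-Bd$, (5.1), (5.2) and $\theta_k\to0$, Taylor expansion gives

$$f(x+d)-f(x)=\big(\tfrac12+o(1)\big)g^Td,\qquad\nabla f(x+d)^Td=o(|g^Td|).$$

Thus $t_k=1$ for all large $k$. For these $k$ we have $g_+=(G-B)s+(y-Gs)$, so (2.1) and (5.2) imply

$$e_{k+1}\le C\theta_ke_k.\tag{5.3}$$

As $\theta_k>0$, this holds for all $k$ after $C$ is increased.

(iv) By (4.1), $\det M_{j+1}/\det M_j=1+w_j^2\theta_j^2\ge w_j^2\theta_j^2$. Using (5.3) and Lemma 2.2 with $v_j=\hat s_j$, we obtain for $k\ge N$

$$e_{k+1}\le C^{k+1}\prod_{j=0}^k\theta_j\le C^{k+1}(\det M_{k+1})^{1/2}\prod_{j=0}^kw_j^{-1}\le C^{k+1}(k+1)!\prod_{j=0}^{k-N}e_j.$$

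This is (2.2) with $n=N+1$, and Lemma 2.3 concludes the proof. □

## 6 Limits of first-order methods

By a *first-order method* we mean any deterministic rule of the following kind. Given $x_j,f_j,g_j$, $0\le j\le k$, it chooses a vector $d_k$. It then either chooses a number $t_k$, or requests the minimizer of $f$ on the line $x_k+td_k$, $t\in\mathcal R$. In both cases it receives only $x_{k+1},f_{k+1},g_{k+1}$.

Memory and arithmetic are unrestricted. Finite differences and inexact line searches are included, with each evaluation counted as one step. In particular, every way of correcting difference vectors is covered.

We construct the function while the method runs, following the resisting oracle technique [12]. The construction rests on the fact that a product of two affine functions vanishes, together with its gradient, wherever both factors vanish.

**Theorem 6.1.** *Let $N\ge2$, $x_0\in\mathcal R^N$ and $0<\delta\le1/10$. For every first-order method there are*

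*(a) a function $f\in C^3$ for which $|x_k-x^*|\ge\exp(-C\rho_N^k)$ for all $k$;*

*(b) a function $f\in C^\infty$ for which $|x_k-x^*|\ge\exp(-C\sigma_N^k)$ for all $k$.*

*In both cases $\|\nabla^2f(x)-I\|\le\delta$ for all $x$, the Hessian has Lipschitz constant at most $\delta$, and $C$ depends only on $N$ and $\delta$.*

**Proof.** (i) Let $0<\eta\le1/40$ be chosen below, and let $J_k$ be the set of nonnegative numbers of the form $k+1-iN$, $i=1,2,\dots$. It has at most $(k+1)/2$ elements. Put $r_j=1$ for $j\le0$, and for $k\ge0$ define

$$\text{(a)}\quad r_{k+1}=\eta4^{-k}r_kr_{k+1-N},\qquad\qquad\text{(b)}\quad r_{k+1}=\eta4^{-k}r_k\prod_{j\in J_k}r_j^2.\tag{6.1}$$

Let $\tau=\rho_N$ in case (a) and $\tau=\sigma_N$ in case (b). By (1.3), the numbers $m_k=\max_{j\le k}\tau^{-j}\ln(1/r_j)$ satisfy

$$m_{k+1}\le m_k+\tau^{-k-1}\ln(4^k/\eta).$$

They are therefore bounded, and $r_k\ge\exp(-C\tau^k)$. It suffices to achieve $|x_k-x^*|\ge r_k/2$.

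(ii) We construct smooth functions $F_k$ with minimizers $z_k$, and affine functions $\ell_k$ with unit gradients $n_k$. The method applied to $F_k$ will generate $x_0,\dots,x_k$, and we will have

$$\ell_k(x_j)=0\ \ \text{for }\max(0,k-N+1)\le j\le k,\qquad|\ell_k(z_k)|\ge r_k,\tag{6.2}$$

together with $|z_k-z_{k-1}|\le4r_k$ for $k\ge1$. Since $4\sum_{i>j}r_i\le r_j/2$, these properties imply

$$|\ell_j(z_k)|\ge r_j/2,\qquad0\le j\le k.\tag{6.3}$$

To start, choose a unit vector $n_0$ and put $\ell_0(x)=n_0^T(x-x_0)$, $z_0=x_0+n_0$, $F_0(x)=|x-z_0|^2/2$.

Suppose that stage $k$ is complete and the method has chosen $d_k$. The points $x_j$, $\max(0,k-N+2)\le j\le k$, and $x_k+d_k$ are at most $N$ in number. Choose $\ell_{k+1}$ vanishing at all of them. It vanishes on the whole search line, so the first relation in (6.2) will hold for $k+1$ whatever the stepsize is.

If $|\ell_{k+1}(z_k)|\ge r_{k+1}$, put $\varphi_k=0$. Otherwise put

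$$\varphi_k=3r_{k+1}\,\ell_{k+1}\psi_k,$$

where, with $R=r_{k+1-N}$,

$$\text{(a)}\quad\psi_k(x)=\chi\Big(\frac{2(x-z_k)}R\Big)\frac{\ell_k(x)}{\ell_k(z_k)},$$

$$\text{(b)}\quad\psi_k(x)=\chi(x-z_k)\,\frac{\ell_k(x)}{\ell_k(z_k)}\prod_{j\in J_k}\Big(\frac{\ell_j(x)}{\ell_j(z_k)}\Big)^2.$$

Here $\chi$ is a fixed $C^\infty$ function, equal to one near the origin and to zero outside the open unit ball. Set $F_{k+1}=F_k+\varphi_k$.

The function $\varphi_k$ and its gradient vanish at $x_0,\dots,x_k$. Indeed, for $j\ge k-N+2$ both $\ell_k$ and $\ell_{k+1}$ vanish at $x_j$. Let $j\le k-N+1$. In case (a), we have $|x_j-z_k|\ge r_j/2\ge R/2$ by (6.3). In case (b), one of the squared factors vanishes at $x_j$ by (6.2). Hence the method repeats all its earlier decisions on $F_{k+1}$, and we let it compute $x_{k+1}$ for this function.

(iii) We estimate the derivatives $D^q\varphi_k$ when $\varphi_k\ne0$.

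In case (a), on the support we have $|\ell_{k+1}|\le R$ and $|\ell_k/\ell_k(z_k)|\le2R/r_k$. The gradients of these two factors have norms at most $1$ and $1/r_k$. The Leibniz rule gives

$$\|D^q\varphi_k\|\le C\,\frac{r_{k+1}}{r_k}R^{2-q}\le C\eta4^{-k},\qquad0\le q\le3.$$

In case (b), $\psi_k$ contains at most $k+2$ affine factors $\ell_j/\ell_j(z_k)$. By (6.3), the value and the gradient of such a factor are bounded by $3/r_j$ on the support. Also $|\ell_{k+1}|\le2$ there. Thus (6.1) gives

$$\|D^q\varphi_k\|\le C_q\,\eta\,(k+4)^q(3/4)^k,\qquad q\ge0.$$

These bounds are summable, and their constants do not depend on $\eta$. We choose $\eta$ so that their sums for $q=2$ and $q=3$ do not exceed $\delta$. Then $\|\nabla^2F_{k+1}-I\|\le\delta$ everywhere. In particular, $z_{k+1}$ and all exact line searches are well defined.

(iv) We verify the remaining properties of stage $k+1$. They are clear if $\varphi_k=0$. Otherwise $\psi_k(z_k)=1$ and $|\nabla\psi_k(z_k)|\le2(k+2)/r_k$, so that

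$$\nabla F_{k+1}(z_k)=3r_{k+1}(n_{k+1}+h),\qquad|h|\le\frac{2(k+2)r_{k+1}}{r_k}\le4\eta\le\frac1{10}.$$

This vector equals $A(z_k-z_{k+1})$, where $A$ is an average of Hessians of $F_{k+1}$, and $\|A^{-1}-I\|\le1/9$. Consequently

$$z_k-z_{k+1}=3r_{k+1}(n_{k+1}+h'),\qquad|h'|\le1/3.$$

Thus $|z_{k+1}-z_k|\le4r_{k+1}$ and $\ell_{k+1}(z_k)-\ell_{k+1}(z_{k+1})\ge2r_{k+1}$. As $|\ell_{k+1}(z_k)|<r_{k+1}$, we get $|\ell_{k+1}(z_{k+1})|\ge r_{k+1}$.

(v) By (iii), the function $f=F_0+\sum_k\varphi_k$ has the stated smoothness and Hessian bounds, and its minimizer is $x^*=\lim z_k$. At $x_k$ it has the same value and gradient as $F_k$. Since $f$ is strictly convex, it also gives the same result in every exact line search. Hence the method applied to $f$ generates $x_0,x_1,\dots$. Finally, (6.3) yields $|x_k-x^*|\ge|\ell_k(x^*)|\ge r_k/2$. □

Define the *guaranteed order* of a method as the infimum of its R-orders over all starting points and all functions satisfying Assumption 2.1. Theorems 3.1, 5.1 and 6.1 give the following result.

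**Corollary 6.1.** *Let $N\ge2$.*

*(a) The greatest guaranteed order of a first-order method is $\rho_N$. It is attained by the BFGS method with exact line searches.*

*(b) For first-order methods without exact line searches, the supremum of the guaranteed orders lies in $[\rho_{N+1},\rho_N]$.*

*(c) If only $C^\infty$ functions are admitted, the supremum lies in $[\rho_{N+1},\sigma_N]$, with or without exact line searches. It is therefore $1+(1+o(1))\ln N/N$ as $N\to\infty$.*

| $N$ | $2^{1/N}$ | $\rho_{N+1}$ | $\rho_N$ | $\sigma_N$ |
|---|---|---|---|---|
| 2 | 1.414 | 1.466 | 1.618 | 2.170 |
| 3 | 1.260 | 1.380 | 1.466 | 1.774 |
| 10 | 1.072 | 1.184 | 1.197 | 1.265 |
| 100 | 1.007 | 1.034 | 1.035 | 1.040 |

Table 6.1: The orders in Corollary 6.1 and the order given by $N$-step quadratic convergence.

## 7 Conclusions

For uniformly convex functions with a bounded, Lipschitz continuous Hessian, the BFGS method with exact line searches has worst-case R-order exactly $\rho_N$. No deterministic first-order method guarantees more. The conjugacy corrections of [19], applied to $N$ stored pairs in the order of their accuracy, give R-order at least $\rho_{N+1}$ with eventually one gradient per iteration. In this sense the corrections can replace exact line searches for non-quadratic functions as well.

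We have not determined the exact optimum in Corollary 6.1(b) or (c). The convergence results are asymptotic and assume exact arithmetic, and their constants can grow rapidly with $N$. Algorithm 4.1 has not been tested numerically.
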